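\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{enumitem,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\E}{\mathrm E}
\newcommand{\Prob}{\mathrm P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\seeapp}[1]{\begin{proof}See Appendix~\ref{#1}.\end{proof}}

\title{On the exact contraction rate of approximate Bayesian computation with linear summaries in heavy-tailed nonparametric regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

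\begin{document}
\maketitle

\begin{abstract}
Approximate Bayesian computation (ABC) is known to attain the minimax rate in series regression with sub-Gaussian errors. We show that it can lose a power of the sample size under heavier tails, even though its summary is a minimax-rate estimator and the full-likelihood posterior is minimax, and we determine the loss exactly. The setting is fixed-design regression over Sobolev ellipsoids of smoothness $\alpha>1/2$, with a Gaussian series prior of matching regularity. The error density is smooth and has either Weibull-type tails or polynomial tails with sufficiently many moments. We consider all posteriors that weight a parameter by a function of the observed data and of $B$ simulated copies of a prespecified $K$-dimensional linear summary, with $K$ between $n^{1/(2\alpha+1)}$ and its square. The best contraction rate in this class is
\[
 \max\bigl\{n^{-\alpha/(2\alpha+1)},\,(BKU)^{-2\alpha/(2\alpha+3)}\bigr\},
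\]
where $U$ is the level at which a sum of $n/K$ errors leaves its Gaussian regime. When the second term dominates, the lower bound holds for every observed dataset. Rejection ABC attains the rate once random projections are appended to the summary. For the usual cosine summaries and $B=1$ we obtain a second exact rate, which shows that standard ABC with $g$-and-$k$ errors can be minimax if and only if $k\le\alpha$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Approximate Bayesian computation}

In approximate Bayesian computation (ABC), a parameter drawn from the prior is kept when data simulated from it resemble the observations \citep{Tavare1997,Beaumont2002}. Resemblance is judged through a summary statistic $S$. Variants of the method differ in the discrepancy, the kernel, the tolerance, and the number $B$ of datasets simulated at each parameter. Many of them target a law of the form
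\begin{equation}
 \Pi^{S,w}(\mathrm d\theta\mid X)\propto
 \Pi(\mathrm d\theta)\,\E_\theta\, w\bigl(X,SZ^{(1)},\ldots,SZ^{(B)}\bigr),
 \label{eq:intro}
\end{equation}
where $X$ is the observed dataset, $Z^{(1)},\ldots,Z^{(B)}$ are simulated independently at $\theta$, and $w$ is a nonnegative weight. Examples are rejection and kernel ABC, data-cloning ABC \citep{Picchini2017}, and Bayesian synthetic likelihood with simulated moments \citep{Price2018}.

A guiding principle in fixed dimension is that a good estimator makes a good summary \citep{Fearnhead2012,Li2018}. We ask whether this principle holds at the level of nonparametric rates and, where it does not, what the best member of the class \eqref{eq:intro} can achieve.

\subsection{Heavy-tailed regression and minimax rates}

\citet{Nguyen2026} proved that ABC contracts at the minimax rate $\epsilon_n=n^{-\alpha/(2\alpha+1)}$ in orthogonal-series regression over Sobolev ellipsoids. The prior there is a Gaussian series, and the summary consists of the first $K_n\asymp n^{1/(2\alpha+1)}$ empirical cosine coefficients. The errors follow a $g$-and-$k$ distribution \citep{Rayner2002} with kurtosis parameter $k=0$, which makes them sub-Gaussian.

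We keep that model and prior, take $\alpha>1/2$, and allow heavy tails, including $k>0$ and Student errors. The change appears harmless. The summary is still a minimax-rate estimator, since this needs only a finite variance, and we show that the full-likelihood posterior is still minimax. However, an accepted ABC draw consists of a parameter \emph{and} a vector of synthetic errors. A localized feature of the regression function can be reproduced either by the parameter or by a few large synthetic errors. If the second explanation is the more probable one, the feature is missing from the accepted parameters, however clearly it appears in the data.

\subsection{Main contributions}

We make three contributions, under the tail and smoothness assumptions of Condition~\ref{cond:error}. First, we bound the evidence that a linear summary of heavy-tailed data can carry. Its log-likelihood ratio under a shift is at most a weighted $\ell^1$ norm of the shift, at every value of the summary (Theorem~\ref{thm:shift}). A Gaussian prior imposes a quadratic penalty, so there are parameters near which no posterior of the form \eqref{eq:intro} can concentrate.

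Second, we find the best contraction rate over all prespecified linear summaries of dimension $K\in[K_n,K_n^2]$ and all weights based on $B$ simulations (Theorems~\ref{thm:upper} and~\ref{thm:lower}). It is
\[
 r_n\asymp\max\bigl\{\epsilon_n,\,(BKU)^{-2\alpha/(2\alpha+3)}\bigr\},
\]
where $U=(n/K)^{1/(2-\gamma)}$ for tails of type $\exp(-|x|^\gamma)$ with $0<\gamma\le1$, and $U\asymp\sqrt{(n/K)\log n}$ for polynomial tails. Thus $BKU\gtrsim K_n\sqrt n$ is necessary and sufficient for the minimax rate. With Student errors and $B=1$, this requires order $K_n^2/\log n$ linear summaries in place of $K_n$. For $K\asymp K_n$, the condition remains necessary under any hyperprior or empirical Bayes choice of the prior scale and of a bounded prior regularity.

Third, we find the best rate over all weights when $B=1$ and the summary is the usual vector of $K_n$ cosine coefficients (Theorem~\ref{thm:cos}). In particular, the procedure of \citet{Nguyen2026} is minimax for $g$-and-$k$ errors exactly when $k\le\alpha$. Beyond this threshold, the cosine coefficients are polynomially worse than the best linear summary of the same dimension, half of whose coordinates are random projections. Table~\ref{tab:rates} compares the rates.

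\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
 & $g$-and-$k$ errors, $k>\alpha$ & Student errors\\
\midrule
Full-likelihood posterior & $\epsilon_n$ & $\epsilon_n$\\
Best linear summary and weight & $\epsilon_n^{(2\alpha+2+\alpha/k)/(2\alpha+3)}$ & $\epsilon_n^{(2\alpha+2)/(2\alpha+3)}(\log n)^{-\alpha/(2\alpha+3)}$\\
Cosine summary, best weight & $\epsilon_n^{(2k+4\alpha+1)/(4k+2\alpha+1)}$ & $\epsilon_n^{1/2}(\log n)^{-\alpha/2}$\\
\bottomrule
\end{tabular}
\caption{Exact contraction rates for $\alpha>1/2$, $K=K_n$ and $B=1$. The Student law has more than $(4\alpha+2)/(2\alpha-1)$ degrees of freedom.}
\label{tab:rates}
\end{table}

\subsection{Relation to the ABC literature}

The closest work is \citet{Nguyen2026}, from which we take the model, the prior, and the comparison of acceptance probabilities with local prior mass. That paper gives sufficient conditions for minimax contraction. In fixed dimension, \citet[Theorems~1 and~2]{Frazier2018} allow summaries with polynomial deviations. Their concentration bound worsens with the dimension, and their limit theorem requires the tail exponent to exceed it. Those are upper bounds. Our lower bounds show that in the present problem the deterioration is real and cannot be removed by the choice of discrepancy, kernel or tolerance.

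Lower bounds for full-likelihood posteriors with Gaussian priors are given by \citet{Castillo2008} and \citet{Giordano2022}. In those results the prior is unsuited to the truth, whereas our prior is rate optimal when combined with the likelihood. That a heavy-tailed likelihood yields to a conflicting light-tailed prior is classical for a single location parameter \citep{Dawid1973,OHagan1979}. Here the conflict is created by summarizing the data.

Several tools come from elsewhere. The level $U$ and the truncation at that level belong to the large-deviation theory of heavy-tailed sums \citep{Nagaev1979}. The random sparsification in Theorem~\ref{thm:shift} is a form of Maurey's empirical method \citep{Pisier1981}. Detecting sparse errors by random projections, and the statistic we use for this purpose, follow \citet{Candes2005,Candes2007}. Requiring every replicate to be accepted is the data-cloning device of \citet{Picchini2017}. Lemma~\ref{lem:uncertainty} adapts the Plancherel--P\'olya argument and the shift-invariance argument of \citet{Borwein2006}.

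\subsection{Manuscript outline}

Section~\ref{sec:prelim} specifies the model and the class of procedures. Section~\ref{sec:abstract} states the two inequalities behind the lower bounds. Arbitrary linear summaries are studied in Section~\ref{sec:linear} and cosine summaries in Section~\ref{sec:cos}. Section~\ref{sec:discussion} describes the scope of the results, and the appendices contain the proofs.

\section{Technical preliminaries}
\label{sec:prelim}

Fix $\alpha>1/2$ and $R>0$, and put $K_n=\lceil n^{1/(2\alpha+1)}\rceil$ and $\epsilon_n=n^{-\alpha/(2\alpha+1)}$. We write $\norm\cdot_p$ for the $\ell^p$ norm of a vector or sequence, $\bm\theta_J$ for the first $J$ coordinates of $\theta$, and $\bm\theta_{>J}$ for the remaining ones. Positive constants $c,C$ may change between occurrences. They may depend on $\alpha$, $R$, the error law, the prior, and fixed constants named in a statement, but not on $n$, $K$, $B$, $S$ or $w$. Outside Section~\ref{sec:abstract}, all assertions are for sufficiently large $n$.

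Lower bounds are proved over the Sobolev ellipsoid $\Theta_\alpha(R)$ and upper bounds over the larger class $\Theta^*_\alpha(R)$, where
\[
 \Theta_\alpha(R)=\Bigl\{\theta:\sum_{j\ge1}j^{2\alpha}\theta_j^2\le R^2\Bigr\},\qquad
 \Theta^*_\alpha(R)=\Bigl\{\theta:\sum_{j\ge J}\theta_j^2\le R^2J^{-2\alpha}\text{ for all }J\ge1\Bigr\}.
\]
Let $x_i=\pi(i-1/2)/n$, $\phi_1(i)=1$, and $\phi_j(i)=\sqrt2\cos\{(j-1)x_i\}$ for $2\le j\le n$. The vectors $n^{-1/2}\phi_j$ form an orthonormal basis of $\R^n$. With $\Phi\theta=\sum_{j\le n}\theta_j\phi_j$, the observation is
\[
 X=\Phi\theta_0+\eps,\qquad \eps_1,\ldots,\eps_n\text{ iid with density }q.
\]
The cosine summary of dimension $J$ is $S_Jx=(n^{-1}\langle\phi_j,x\rangle)_{j\le J}$. It satisfies
\begin{equation}
 S_J\Phi\theta=\bm\theta_J,\qquad \norm{S_Ju}_2\le\sqrt{2J}\,\norm u_1/n.
 \label{eq:SJ}
\end{equation}
For centered errors of variance $\sigma^2$, the estimator $S_{K_n}X$ has squared risk at most $\sigma^2K_n/n+R^2K_n^{-2\alpha}\le C\epsilon_n^2$.

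Let $\Pi_{\lambda,\beta}$ be the law of $(\lambda j^{-\beta-1/2}G_j)_{j\ge1}$ for independent standard Gaussian $G_j$. Except in Theorem~\ref{thm:hyper}, the prior $\Pi$ is a mixture of the laws $\Pi_{\lambda,\alpha}$ over $\lambda$ in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$.

For $\gamma\in[0,1]$, put $H(x)=x^\gamma$ if $\gamma>0$ and $H(x)=\log x$ if $\gamma=0$.

\begin{condition}[Errors of tail type $\gamma$]
\label{cond:error}\leavevmode
\begin{enumerate}[label=(E\arabic*)]
\item $\E\eps_1=0$. If $\gamma>0$, then $\E\exp(c|\eps_1|^\gamma)<\infty$ for some $c>0$. If $\gamma=0$, then $\E|\eps_1|^\nu<\infty$ for some $\nu>\nu_0=(4\alpha+2)/(2\alpha-1)$.
\item The density $q$ is positive and twice continuously differentiable, and for all $x$,
\[
 |(\log q)'(x)|\le C(1+|x|)^{\gamma-1},\qquad |(\log q)''(x)|\le C.
\]
\end{enumerate}
\end{condition}

The ABC upper bounds use only (E1), and the lower bounds use only (E2). A Student law satisfies (E2) with $\gamma=0$, and satisfies (E1) if it has more than $\nu_0$ degrees of freedom. The centered $g$-and-$k$ law is that of $\mathcal T(G)-\E\mathcal T(G)$, where $G$ is standard Gaussian and
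\[
 \mathcal T(z)=z\{1+c_*\tanh(gz/2)\}(1+z^2)^k,\qquad g\in\R,\quad 0\le c_*\le0.8,\quad k\ge0.
\]

\begin{proposition}[Tail type of the $g$-and-$k$ law]
\label{prop:gk}
If $k\ge1/2$, the centered $g$-and-$k$ law satisfies Condition~\ref{cond:error} with $\gamma=2/(2k+1)$. If $k<1/2$, it satisfies (E1) with $\gamma=1$.
\end{proposition}
\seeapp{app:aux}

A \emph{scheme of size $(K,B)$} is a matrix $S\in\R^{K\times n}$, chosen without reference to $X$, together with a measurable weight $w:\R^n\times(\R^K)^B\to[0,\infty)$. For independent synthetic datasets $Z^{(l)}=\Phi\theta+\eps^{(l)}$, define
\[
 L(\theta;x)=\E\,w\bigl(x,SZ^{(1)},\ldots,SZ^{(B)}\bigr),\qquad
 D_n(x)=\int L(\theta;x)\,\Pi(\mathrm d\theta).
\]
The posterior of the scheme is $\Pi^{S,w}(\mathrm d\theta\mid x)=L(\theta;x)\Pi(\mathrm d\theta)/D_n(x)$ if $0<D_n(x)<\infty$, and the point mass at zero otherwise. When $w$ is an indicator, $D_n(x)$ is the acceptance probability. A sequence of posteriors \emph{contracts at rate $r_n$ over $\mathcal F$} if, for some fixed $M$,
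\[
 \sup_{\theta_0\in\mathcal F}\E_{\theta_0}\Pi^{S,w}\{\norm{\theta-\theta_0}_2>Mr_n\mid X\}\to0.
\]

\section{Abstract bounds for simulation-weighted posteriors}
\label{sec:abstract}

The first result is nonasymptotic and makes no assumption on the summary matrix.

\begin{theorem}[Shift inequality for linear summaries]
\label{thm:shift}
Assume (E2). Let $S$ be a matrix with $n$ columns, and let $P$ be the orthogonal projection onto its row space. For every $f\in\R^n$, every $U\ge\max\{3,\norm f_\infty\}$ and every measurable $F\ge0$,
\[
 \E F\{S(\eps+f)\}\le
 \exp\Bigl[C\sum_{i=1}^n|f_i|\Bigl\{\frac{H(U)}U+UP_{ii}\Bigr\}\Bigr]\E F(S\eps),
\]
where $C$ depends only on $q$.
\end{theorem}
\seeapp{app:abstract}

The proof replaces $f$ by a random sparse vector with nonzero entries $\pm U$. The term $H(U)/U$ pays for these large errors. The term $UP_{ii}$ pays for a dense correction that restores the summary exactly.

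For $\beta>0$, write $\langle\theta,b\rangle_\beta=\sum_jj^{2\beta+1}\theta_jb_j$. For a finitely supported $b\ne0$, put
\begin{equation}
 Q=\langle b,b\rangle_\beta,\qquad \varrho=\frac{Q}{4\norm{(j^{2\beta+1}b_j)_{j\ge1}}_2}.
 \label{eq:Q}
\end{equation}

\begin{theorem}[Exclusion by a Gaussian prior]
\label{thm:exclusion}
Let $L\ge0$ satisfy $0<\int L\,\mathrm d\Pi_{\lambda,\beta}<\infty$ and $L(\theta+b)\le e^\Delta L(\theta)$ for all $\theta$, where $\lambda^2\Delta\le Q/8$. Then the probability measure $\Pi^L\propto L\,\Pi_{\lambda,\beta}$ satisfies
\[
 \Pi^L\{\langle\theta,b\rangle_\beta\ge3Q/4\}\le e^{-Q/(8\lambda^2)},\qquad
 \int\langle\theta,b\rangle_\beta\,\Pi^L(\mathrm d\theta)\le5Q/8.
\]
If $\langle\theta_0,b\rangle_\beta\ge Q$, in particular if $\theta_0=b$, the half-space in the first inequality contains the ball $\{\norm{\theta-\theta_0}_2\le\varrho\}$.
\end{theorem}
\seeapp{app:abstract}

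Under a mixture prior, the posterior is a mixture of such measures $\Pi^L$, so it inherits any of these bounds that is uniform in the hyperparameters. The fallback point zero lies outside the half-space and needs no separate treatment.

\section{Regression with arbitrary linear summaries}
\label{sec:linear}

\subsection{The rate and the augmented summary}

Throughout this section, $K$ and $B$ may depend on $n$, subject to $K_n\le K\le K_n^2$ and $B\ge1$. Let $U\ge3$ solve $U^2=(n/K)H(U)$, and define
\begin{equation}
 J_n=\min\bigl\{K_n,(BKU)^{2/(2\alpha+3)}\bigr\},\qquad r_n=J_n^{-\alpha}.
 \label{eq:rate}
\end{equation}
Since $KU\ge\sqrt{nK}$, the choice $K=K_n^2$ already gives $r_n\asymp\epsilon_n$, so larger summaries need not be considered.

\begin{lemma}[Projection matrix]
\label{lem:matrix}
There is $W\in\R^{\lfloor K/2\rfloor\times n}$ such that, with $\Gamma=W^\top W$:
\begin{enumerate}[label=(\alph*)]
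\item $\norm W_{\mathrm{op}}^2\le Cn/K$;
\item $\norm v_2^2/2\le\norm{Wv}_2^2\le2\norm v_2^2$ whenever $v$ has at most $cK/\log n$ nonzero entries;
\item $\max_{j\le n}\norm{\Gamma\phi_j}_\infty\le C\sqrt{(n/K)\log n}$.
\end{enumerate}
A matrix with iid $\mathrm N(0,1/\lfloor K/2\rfloor)$ entries has these properties with probability tending to one.
\end{lemma}
\seeapp{app:aux}

Fix such a matrix. For constants $\delta\in(0,1/2]$ and $A>0$, put $J=\lfloor\delta J_n\rfloor$ and use the summary $(S_J,W)$, which has at most $K$ coordinates. Accept a prior draw when
\begin{equation}
 \norm{S_J(Z^{(l)}-X)}_2\le AJ^{-\alpha}
 \quad\text{and}\quad
 \norm{W^\top(WZ^{(l)}-WX)}_\infty\le AU
 \label{eq:rule}
\end{equation}
for every $l\le\min\{B,J\}$. For large $A$, a dataset simulated at any parameter within $\ell^1$ distance one of $\theta_0$ passes the second test with high probability. The purpose of that test is to reject simulations that contain a few very large errors.

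\subsection{Ideal ABC posterior upper bound}

\begin{theorem}[Contraction with the augmented summary]
\label{thm:upper}
Assume (E1). There are constants $\delta$ and $A$ for which the posterior defined by \eqref{eq:rule} contracts at rate $r_n$ over $\Theta^*_\alpha(R)$. Moreover, $D_n(X)\ge e^{-CJ_n}$ with probability tending to one, uniformly over this class.
\end{theorem}
\seeapp{app:linear}

\subsection{Lower bound for all schemes}

\begin{theorem}[Lower bound over summaries and weights]
\label{thm:lower}
Assume (E2). There is $c>0$ such that the following hold for every $S\in\R^{K\times n}$.
\begin{enumerate}[label=(\roman*)]
\item If $J_n<K_n$, there is $\theta_0\in\Theta_\alpha(R)$ such that, for every weight $w$ and every $x\in\R^n$,
\begin{equation}
 \Pi^{S,w}\{\norm{\theta-\theta_0}_2\le cr_n\mid x\}\le e^{-cJ_n}.
 \label{eq:lower}
\end{equation}
The posterior mean, whenever it exists, lies outside this ball.
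\item For either value of the minimum in \eqref{eq:rate}, and for every $w$,
\[
 \sup_{\theta_0\in\Theta_\alpha(R)}\E_{\theta_0}\Pi^{S,w}\{\norm{\theta-\theta_0}_2>cr_n\mid X\}\ge c.
\]
\end{enumerate}
\end{theorem}
\seeapp{app:linear}

Under Condition~\ref{cond:error}, $r_n$ is therefore the best contraction rate among schemes of size $(K,B)$. Sending the tolerance to zero does not help. Take $B=1$, and let $w$ be the indicator of the set of $s$ for which the conditional law $\Pi(\cdot\mid SZ=s)$ violates \eqref{eq:lower}. Part (i) shows that this set is null. Hence \eqref{eq:lower} also holds almost surely for the exact posterior given the summary.

\begin{corollary}[Necessary and sufficient size]
\label{cor:threshold}
Under Condition~\ref{cond:error}, some sequence of schemes of size $(K,B)$ contracts at rate $\epsilon_n$ over $\Theta_\alpha(R)$ if and only if $BKU\gtrsim K_n\sqrt n$. For $g$-and-$k$ errors with $k>\alpha$, and for errors of type $\gamma=0$, this condition reads, respectively,
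\begin{align*}
 K&\gtrsim K_n^{(4k-2\alpha-1)/(2k-1)} &&\text{and}& K&\gtrsim K_n^2/\log n &&\text{when }B=1,\\
 B&\gtrsim K_n^{(k-\alpha)/(2k)} &&\text{and}& B&\gtrsim\sqrt{K_n/\log n} &&\text{when }K\asymp K_n.
\end{align*}
\end{corollary}
\seeapp{app:linear}

\subsection{Comparison with the full-likelihood posterior}

The same prior loses nothing when it is combined with the likelihood of the whole dataset.

\begin{proposition}[Full-likelihood contraction]
\label{prop:exact}
Under (E2), the posterior $\Pi(\cdot\mid X)$ contracts at rate $\epsilon_n$ over $\Theta^*_\alpha(R)$.
\end{proposition}
\seeapp{app:linear}

The gap is already present at fixed, elementary regression functions.

\begin{corollary}[A fixed truth]
\label{cor:fixed}
Assume (E2) and $J_n<K_n$. Suppose that the projection onto the row space of $S$ satisfies $\max_iP_{ii}\le C_PK/n$, as it does for $S=S_K$ with $C_P=2$. Then \eqref{eq:lower} holds, with $c$ depending also on $C_P$ and $c_0>0$, at every $\theta_0\in\ell^2$ such that $\theta_{0j}\ge c_0j^{-\alpha-1/2}$ for all $j$.
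\end{corollary}
\seeapp{app:linear}

For example, the parabola $(1-t)^2$ on $[0,1]$ has cosine coefficients $\theta_{01}=1/3$ and $\theta_{0j}=2\sqrt2\{\pi(j-1)\}^{-2}$ for $j\ge2$. Take $\alpha=3/2$ and Student errors. At this truth the full-likelihood posterior contracts at rate $n^{-3/8}$. Every scheme with $S=S_{K_n}$ and $B=1$ gives vanishing mass to the ball of radius $cn^{-5/16}(\log n)^{-1/4}$ around it.

\subsection{Hierarchical and empirical Bayes priors}

\begin{theorem}[Tuning the prior does not restore the minimax rate]
\label{thm:hyper}
Assume (E2), $K\asymp K_n$ and $BU=o(\sqrt n)$, and fix $\beta_+<\infty$. For every $S\in\R^{K\times n}$ there is $\theta_0\in\Theta_\alpha(R)$ with the following property. Let the prior be any mixture of the laws $\Pi_{\lambda,\beta}$ over $\lambda>0$ and $0<\beta\le\beta_+$, with a mixing law that may depend on $n$ and $x$. Then, for all $w$ and $x$,
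\[
 \Pi^{S,w}\Bigl\{\norm{\theta-\theta_0}_2\le c\,\epsilon_n\Bigl(\frac{\sqrt n}{BU}\Bigr)^{\alpha/(\alpha+3/2+2\beta_+)}\Bigm| x\Bigr\}\le e^{-c\sqrt{K_n}}.
\]
\end{theorem}
\seeapp{app:linear}

\section{Regression with cosine summaries}
\label{sec:cos}

\subsection{The exact rate}

We now fix $S=S_{K_n}$ and $B=1$, and optimize over the weight alone. Put
\[
 \widetilde J_n=
 \begin{cases}
 \min\bigl\{K_n,\;K_n^{(1+2\alpha\gamma)/\{2+\gamma(\alpha-1/2)\}}\bigr\},&\gamma>0,\\
 \sqrt{K_n\log n},&\gamma=0,
 \end{cases}
 \qquad \widetilde r_n=\widetilde J_n^{-\alpha}.
\]
Then $\widetilde J_n=K_n$ if $\gamma\ge2/(2\alpha+1)$, and $\widetilde J_n$ is smaller by a power of $n$ otherwise.

\begin{theorem}[Best rate with cosine summaries]
\label{thm:cos}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Assume (E1). For every sufficiently large fixed $A$, the ABC posterior with acceptance rule $\norm{S_{K_n}(Z-X)}_2\le A\widetilde r_n$ contracts at rate $\widetilde r_n$ over $\Theta^*_\alpha(R)$.
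\item Assume (E2) with $\gamma<2/(2\alpha+1)$. There is $\theta_0\in\Theta_\alpha(R)$ such that, for all $w$ and $x$,
\[
 \Pi^{S_{K_n},w}\{\norm{\theta-\theta_0}_2\le c\widetilde r_n\mid x\}\le e^{-c\widetilde J_n}.
\]
If $\gamma=0$, the same bound holds when $Z$ is replaced by the average of at most $n^{C_B}$ independent synthetic datasets, for any fixed $C_B$.
\end{enumerate}
\end{theorem}
\seeapp{app:cos}

In the regime of part (ii), the best rate is attained with a tolerance polynomially larger than the sampling error of the summary. For polynomial tails, enlarging the synthetic sample by any power of $n$ leaves the lower bound unchanged.

\subsection{The threshold for \texorpdfstring{$g$-and-$k$}{g-and-k} errors}

\begin{corollary}[Sharp kurtosis threshold]
\label{cor:gk}
For centered $g$-and-$k$ errors and every sufficiently large fixed $A$, the ABC posterior with acceptance rule $\norm{S_{K_n}(Z-X)}_2\le A\epsilon_n$ contracts at rate $\epsilon_n$ over $\Theta_\alpha(R)$ if and only if $k\le\alpha$.
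\end{corollary}

\begin{proof}
If $k\le\alpha$, Proposition~\ref{prop:gk} gives (E1) with $\gamma=\min\{1,2/(2k+1)\}\ge2/(2\alpha+1)$, and Theorem~\ref{thm:cos}(i) applies with $\widetilde r_n\asymp\epsilon_n$. If $k>\alpha$, then (E2) holds with $\gamma=2/(2k+1)<2/(2\alpha+1)$, and Theorem~\ref{thm:cos}(ii) applies with $\widetilde r_n/\epsilon_n\to\infty$.
\end{proof}

The case $k=0$ corresponds to \citet[Theorem~4.2]{Nguyen2026}.

\section{Discussion}
\label{sec:discussion}

The risk of a summary as an estimator does not determine its value for nonparametric ABC. Acceptance is an exponentially rare event, so the large deviations of the \emph{simulated} summary also matter. This is why statistics that add almost nothing to estimation, and repeated simulations at one parameter, can change the contraction exponent.

The lower bounds concern prespecified linear summaries, Gaussian series priors with polynomially decaying variances, and weights that depend on the parameter only through simulated summaries. They do not cover nonlinear summaries such as averages of clipped observations, data-dependent summary matrices, heavy-tailed or truncated priors, or regression adjustment of the accepted draws. When $BKU=o(K_n\sqrt n)$, a minimax procedure has to leave the class studied here, and these are the natural ways to do so.

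The upper bounds use the value of $\alpha$ and the tail type, and our guarantee on the acceptance probability is exponentially small. We do not know whether the moment requirement $\nu>\nu_0$ can be reduced to $\nu>2$. For $k>\alpha$, we bound the rate of the rule with tolerance $A\epsilon_n$ only from below; the matching upper bound uses the tolerance $A\widetilde r_n$. We do not claim that the exponent in Theorem~\ref{thm:hyper} is sharp.

\appendix

\section{Auxiliary results}
\label{app:aux}

The first lemma is a variant of \citet[Lemmas~C.2 and~C.3]{Nguyen2026}. For $J\ge1$, let
\[
 \mathcal G_J(C)=\{\theta:\norm{\bm\theta_{>J}}_2\le CJ^{-\alpha},\ \norm{\bm\theta_{>J}}_1\le CJ^{1/2-\alpha}\}.
\]

\begin{lemma}[Prior mass and sieves]
\label{lem:prior}
For every $M_0\ge1$ there is $C$ such that $\Pi\{\mathcal G_J(C)^c\}\le e^{-M_0J}$ for all $J$. There is also $C_0\ge1$ such that, for all $J$ and $\theta_0\in\Theta_\alpha^*(R)$, we have $\theta_0\in\mathcal G_J(C_0)$ and
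\[
 \Pi(\mathcal B_J)\ge e^{-C_0J},\qquad
 \mathcal B_J=\{\theta\in\mathcal G_J(C_0):\norm{\bm\theta_J-\bm\theta_{0,J}}_2\le J^{-\alpha}\}.
\]
\end{lemma}

\begin{proof}
Condition on $\lambda$. The $\ell^2$ and $\ell^1$ norms of $\bm\theta_{>J}$ have means at most $CJ^{-\alpha}$ and $CJ^{1/2-\alpha}$. As functions of $(G_j)$, they have Lipschitz constants at most $CJ^{-\alpha-1/2}$ and $CJ^{-\alpha}$. Gaussian concentration gives the first claim.

Summation over dyadic blocks gives $\theta_0\in\mathcal G_J(C)$ and $\sum_{j\le J}j^{2\alpha+1}\theta_{0j}^2\le CJ$. The cube $\{\max_{j\le J}|\theta_j|\le J^{-\alpha-1/2}\}$ has probability at least $\prod_{j\le J}c(j/J)^{\alpha+1/2}\ge e^{-CJ}$, since $J!\ge(J/e)^J$. By the Cameron--Martin formula and symmetry, translating it by $\bm\theta_{0,J}$ loses at most a factor $e^{-CJ}$. The translated cube lies in the required ball. The tail is independent of $\bm\theta_J$ and satisfies its constraints with probability at least $1/2$ when $C_0$ is large.
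\end{proof}

\begin{lemma}[Typical size of the summary noise]
\label{lem:energy}
If $\xi_1,\ldots,\xi_n$ are iid from a fixed centered law with variance $\sigma^2\in(0,\infty)$, and $n\ge J\to\infty$, then $\Prob(\norm{S_J\xi}_2^2\le3\sigma^2J/n)\to1$.
\end{lemma}

\begin{proof}
With $a_i=(\phi_j(i))_{j\le J}$, we have $\norm{S_J\xi}_2^2=n^{-2}\sum_{i,t}\langle a_i,a_t\rangle\xi_i\xi_t$. The diagonal part is at most $2Jn^{-2}\sum_i\xi_i^2$. The off-diagonal part is centered, with variance at most $2\sigma^4n^{-4}\sum_{i,t}\langle a_i,a_t\rangle^2=2\sigma^4J/n^2$. Apply the law of large numbers and Chebyshev's inequality.
\end{proof}

Put $T_n=\sqrt n/K_n$, so that $n\asymp T_n^{\nu_0}$. Every $T\ge T_n$ satisfies $H(T)\ge c\log n$. This applies to the level $U$ of Section~\ref{sec:linear}, since $U\ge\sqrt{n/K}\ge T_n$.

\begin{lemma}[Truncated errors]
\label{lem:trunc}
Assume (E1) and let $T\ge T_n$. Then $n\Prob(|\eps_1|>T)\le e^{-cH(T)}$. Split a vector $e$ of $nB$ iid errors as $e=u+\bar e$, where $u_i=e_i\mathbf 1\{|e_i|>T\}$. For $z\ge B$ and any $y\in\R^{nB}$ that is a function of $u$,
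\[
 \Prob\Bigl[|\langle y,\bar e\rangle|>C\Bigl\{\sqrt z\norm y_2+\frac{zT}{H(T)}\norm y_\infty\Bigr\}\Bigm| u\Bigr]\le2e^{-z}.
\]
\end{lemma}

\begin{proof}
By Markov's inequality, $n\Prob(|\eps_1|>T)$ is at most $Cne^{-cT^\gamma}$ if $\gamma>0$, and at most $CT^{\nu_0-\nu}$ if $\gamma=0$. This proves the first claim.

Given $u$, the entries of $\bar e$ vanish on the support of $u$. Elsewhere they are iid copies of a variable $\xi$ distributed as $\eps_1$ given $|\eps_1|\le T$. By the Cauchy--Schwarz inequality, $\mu=\E\xi$ satisfies $|\mu|\le C\Prob(|\eps_1|>T)^{1/2}\le Cn^{-1/2}$. Let $|t|\le c_1H(T)/T$. Then $|t\xi|\le c_1|\xi|^\gamma$ if $\gamma>0$. If $\gamma=0$, then $|t\xi|\le c_1\log(\mathrm e+|\xi|)$, because $\log(\mathrm e+x)/x$ is decreasing. For small $c_1$, (E1) gives
\[
 \E \exp(t\xi)\le1+t\mu+\tfrac12t^2\E\{\xi^2\exp|t\xi|\}\le\exp(t\mu+Ct^2).
\]
Chernoff's bound yields the stated inequality for the centered sum. The conditional mean of $\langle y,\bar e\rangle$ has modulus at most $|\mu|\sqrt{nB}\norm y_2\le C\sqrt z\norm y_2$.
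\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:matrix}]
Take the Gaussian matrix, with $m=\lfloor K/2\rfloor$ rows. For a fixed set of $s$ columns, with probability at least $1-2e^{-mt^2/2}$, we have $|\norm{Wv}_2-1|\le\sqrt{s/m}+t$ for all unit vectors $v$ supported on that set \citep[Theorem~II.13]{Davidson2001}. Taking $s=n$ and $t=1$ gives (a). Taking $s=\lfloor cK/\log n\rfloor$ and $t=1/8$, with a union bound over at most $n^s$ sets, gives (b). If $W_i$ is the $i$th column, then
\[
 (\Gamma\phi_j)_i=\norm{W_i}_2^2\phi_j(i)+\Bigl\langle W_i,\sum_{t\ne i}\phi_j(t)W_t\Bigr\rangle.
\]
Given $W_i$, the last term is centered Gaussian with variance at most $n\norm{W_i}_2^2/m$. Since $\norm{W_i}_2^2\le2$ under (b), a union bound over $(i,j)$ gives (c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gk}]
The bound $|\mathcal T(z)|\le C(1+|z|)^{2k+1}$ gives (E1). With $t=gz/2$,
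\[
 \frac{\mathcal T'(z)}{(1+z^2)^k}=1+c_*(\tanh t+t\operatorname{sech}^2t)+(1+c_*\tanh t)\frac{2kz^2}{1+z^2}.
\]
The function $|\tanh t+t\operatorname{sech}^2t|$ is largest where $t\tanh t=1$, and there it equals $|t|<1.2$. The right-hand side is therefore at least $0.04$. It is bounded, as are its derivatives. Hence $\mathcal T'\asymp(1+|z|)^{2k}$, and $\mathcal T''/\mathcal T'$ and $\mathcal T'''/\mathcal T'$ are bounded. At $x=\mathcal T(z)-\E\mathcal T(G)$ we have $1+|x|\asymp(1+|z|)^{2k+1}$ and
\[
 (\log q)'(x)=-\frac{z+\mathcal T''(z)/\mathcal T'(z)}{\mathcal T'(z)}.
\]
This is $O\{(1+|z|)^{1-2k}\}$, and its derivative in $x$ is $O\{(1+|z|)^{1-4k}\}$. For $k\ge1/2$ these bounds give (E2).
\end{proof}

\section{Proofs for the abstract results}
\label{app:abstract}

Write $q_n(x)=\prod_iq(x_i)$. Integrating the first bound in (E2) gives
\begin{equation}
 |\log q(x+u)-\log q(x)|\le CH(3+|u|),\qquad x,u\in\R.
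 \label{eq:jump}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
Let $u_1,\ldots,u_n$ be independent, with $u_i=U\operatorname{sign}(f_i)$ with probability $|f_i|/U$ and $u_i=0$ otherwise. Put $d=P(f-u)$. Since $SP=S$,
\[
 S(u+d)=Sf,\qquad \E d=0,\qquad
 \E\norm d_2^2=\sum_iP_{ii}\operatorname{Var}(u_i)\le U\sum_iP_{ii}|f_i|.
\]
For each value of $u$, translation by $u+d$ gives
\begin{equation}
 \E F(S\eps)=\int F\{S(x+f)\}\,q_n(x+u+d)\,\mathrm dx.
 \label{eq:translate}
\end{equation}
Apply \eqref{eq:jump} at the nonzero entries of $u$, using $H(3+U)\le2H(U)$, and then apply Taylor's theorem in the direction $d$. For every $x$,
\[
 \log q_n(x+u+d)\ge\log q_n(x)+\langle\nabla\log q_n(x),d\rangle-C\norm d_2^2-CH(U)\,\#\{i:u_i\ne0\}.
\]
The linear term has mean zero over $u$, whatever the value of $x$. Jensen's inequality therefore gives
\[
 \E_u\,q_n(x+u+d)\ge q_n(x)\exp\Bigl\{-CU\sum_iP_{ii}|f_i|-C\frac{H(U)}U\norm f_1\Bigr\}.
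\]
Average \eqref{eq:translate} over $u$ and insert this bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exclusion}]
By the Cameron--Martin formula,
\[
 \int\exp\Bigl\{\frac{\langle\theta,b\rangle_\beta-Q/2}{\lambda^2}\Bigr\}\Pi^L(\mathrm d\theta)
 =\frac{\int L(\theta+b)\,\Pi_{\lambda,\beta}(\mathrm d\theta)}{\int L(\theta)\,\Pi_{\lambda,\beta}(\mathrm d\theta)}
 \le e^\Delta\le e^{Q/(8\lambda^2)}.
\]
Markov's and Jensen's inequalities give the two bounds. If $\norm{\theta-\theta_0}_2\le\varrho$, then $|\langle\theta-\theta_0,b\rangle_\beta|\le Q/4$ by the Cauchy--Schwarz inequality.
\end{proof}

\section{Proofs for arbitrary linear summaries}
\label{app:linear}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $r=J^{-\alpha}$ and $h=H(U)$, and write $B$ for $\min\{B,J\}$. We have $J\to\infty$, $r\sqrt J\to0$, $\sqrt{J/n}\le r$, and
\begin{equation}
 \frac{J^{3/2}U}{hnB}=\frac{J^{3/2}}{BKU}\le r.
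 \label{eq:balance}
\end{equation}
If the number of replicates was not reduced, the last inequality follows from \eqref{eq:rate}. Otherwise $B=J$, and it follows from $J^{\alpha+1/2}\le\sqrt n\le KU$. Since $h\ge c\log n$, Lemma~\ref{lem:matrix}(c) gives
\begin{equation}
 \norm{\Gamma\Phi(\theta-\theta_0)}_\infty\le CU\norm{\theta-\theta_0}_1.
 \label{eq:signal}
\end{equation}

\emph{Step 1: the normalizer.} Let
\[
 \mathcal E_n=\{x\in\R^n:\norm{S_Jx}_2\le Cr,\ \norm{\Gamma x}_\infty\le CU\}.
\]
We claim that $\Prob(\eps\in\mathcal E_n)\to1$. Lemma~\ref{lem:energy} handles the first constraint. For the second, no error exceeds $U$ in modulus with probability tending to one. Each row $y$ of $\Gamma$ has $\norm y_2^2\le Cn/K$ and $\norm y_\infty\le2$, by Lemma~\ref{lem:matrix}(a)--(b). Lemma~\ref{lem:trunc}, for one dataset and with $T=U$ and $z=2\log n$, and a union bound over the rows prove the claim.

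Assume from now on that the observed errors lie in $\mathcal E_n$. If $\theta\in\mathcal B_J$, then $\norm{\theta-\theta_0}_1\le Cr\sqrt J\le1$. By \eqref{eq:signal}, a replicate whose errors lie in $\mathcal E_n$ then satisfies \eqref{eq:rule}, for a constant $A$ that does not depend on $\delta$. Thus
\begin{equation}
 D_n(X)\ge2^{-B}e^{-C_0J}\ge e^{-(C_0+1)J}.
 \label{eq:normalizer}
\end{equation}

\emph{Step 2: exceptional events.} Stack the synthetic errors in a vector $e\in\R^{nB}$, and split it as $e=u+\bar e$ at level $U$. Let $\bm\Gamma$ be the block-diagonal matrix with $B$ copies of $\Gamma$. For a constant $M_0\ge2$, put $s=\lfloor M_0J/h\rfloor$. Then $s\le CM_0\delta K/\log n$. Once $M_0$ is fixed, we choose $\delta$ so that Lemma~\ref{lem:matrix}(b) covers vectors with $s$ nonzero entries. It then applies blockwise to such vectors in $\R^{nB}$. Consider four properties of a prior draw and its simulations.

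\begin{enumerate}[label=(\Roman*),leftmargin=*]
\item $\theta\in\mathcal G_J(C)$. By Lemma~\ref{lem:prior}, this fails with probability at most $e^{-M_0J}$.

\item The vector $u$ has at most $s$ nonzero entries. Let $p=\Prob(|\eps_1|>U)$. Since $B/(s+1)\le h$ and $np\le e^{-ch}$, the failure probability is at most
\[
 \binom{nB}{s+1}p^{s+1}\le\bigl(3he^{-ch}\bigr)^{s+1}\le e^{-cM_0J/2}.
\]

\item If (II) holds and $u\ne0$, then $|\langle\bm\Gamma v,\bar e\rangle|\le C\sqrt s\,U$ for $v=u/\norm u_2$. Put $y=\bm\Gamma v$. By Lemma~\ref{lem:matrix}, $\norm y_2^2\le Cn/K$, and $|\langle v',y\rangle|\le2$ for every unit vector $v'$ with at most $s$ nonzero entries. The $s$ entries of $y$ of largest modulus thus have $\ell^2$ norm at most $2$, and they contribute at most $2\sqrt s\,U$ to $|\langle y,\bar e\rangle|$. The other entries have modulus at most $2/\sqrt s$. Apply Lemma~\ref{lem:trunc} to them with $z=sh\ge M_0J/2\ge B$. Except with probability $2e^{-M_0J/2}$, they contribute at most
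\[
 C\bigl(\sqrt{shn/K}+2\sqrt s\,U\bigr)=3C\sqrt s\,U.
\]

\item $\norm{B^{-1}\sum_lS_J\bar e^{(l)}}_2\le Cr$, where $\bar e^{(l)}$ is the $l$th block. The inner product of this vector with a unit vector of $\R^J$ has the form $\langle y,\bar e\rangle$, where $\norm y_2=(nB)^{-1/2}$ and $\norm y_\infty\le\sqrt{2J}/(nB)$. Apply Lemma~\ref{lem:trunc} with $z=M_0J$ over a $1/2$-net of at most $5^J$ unit vectors, and use \eqref{eq:balance}. The failure probability is at most $2\cdot5^Je^{-M_0J}$.
\end{enumerate}
Choose $M_0$ so that the four failure probabilities sum to at most $e^{-(C_0+2)J}$.

\emph{Step 3: accepted draws.} Suppose that a draw is accepted and that (I)--(IV) hold. Put $\zeta=\norm{\bm\theta_J-\bm\theta_{0,J}}_2$. By (I), $\norm{\theta-\theta_0}_1\le1+\sqrt J\zeta$. The second test in \eqref{eq:rule}, together with \eqref{eq:signal} and $\eps\in\mathcal E_n$, gives $\norm{\bm\Gamma e}_\infty\le CU(1+\sqrt J\zeta)$. If $u\ne0$, then Lemma~\ref{lem:matrix}(b), the bound $\norm v_1\le\sqrt s$, and (III) yield
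\[
 \tfrac12\norm u_2\le\langle v,\bm\Gamma u\rangle
 =\langle v,\bm\Gamma e\rangle-\langle\bm\Gamma v,\bar e\rangle
 \le C\sqrt s\,U(1+\sqrt J\zeta).
\]
In all cases, therefore, $\norm u_1\le CsU(1+\sqrt J\zeta)$. Average the first test in \eqref{eq:rule} over the replicates. By \eqref{eq:SJ}, (IV) and \eqref{eq:balance},
\[
 \zeta\le Cr+\frac{\sqrt{2J}\norm u_1}{nB}\le Cr(1+\sqrt J\zeta).
\]
As $r\sqrt J\to0$, this implies $\zeta\le Cr$, and (I) gives $\norm{\theta-\theta_0}_2\le Cr$. By \eqref{eq:normalizer}, the posterior mass outside this ball is at most $e^{-J}$. All bounds are uniform in $\theta_0$, and $r\asymp r_n$.
\end{proof}

\begin{lemma}[A bump at a location of low leverage]
\label{lem:bump}
Assume (E2), fix $\beta_+<\infty$, and let $n\ge J\to\infty$. For every $S\in\R^{K\times n}$ there is $b\in\Theta_\alpha(R)$, supported on $\{1,\ldots,J\}$, with the following properties. For all $0<\beta\le\beta_+$, the quantities in \eqref{eq:Q} satisfy
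\[
 Q\ge cJ^{2\beta+1-2\alpha},\qquad \varrho\ge c_1J^{-\alpha}.
\]
For all $w$, $x$ and $\theta$, we have $L(\theta+b;x)\le e^\Delta L(\theta;x)$ with $\Delta=CBKUJ^{-\alpha-1/2}$.
\end{lemma}

\begin{proof}
Let $a=(R/2)J^{-\alpha-1/2}$. For a design index $t$, put $b_j=a\{1-(j-1)/J\}\phi_j(t)$ for $j\le J$. Then $b\in\Theta_\alpha(R)$. The vector $f=\Phi b$ has entries
\[
 f_i=\frac a2\{F_J(x_i-x_t)+F_J(x_i+x_t)\},\qquad
 F_J(x)=1+2\sum_{m=1}^{J-1}\Bigl(1-\frac mJ\Bigr)\cos mx.
\]
The Fej\'er kernel $F_J$ is even and lies between $0$ and $J$. Hence $0\le f_i\le aJ\le U$, and $\sum_if_i=an$ by orthogonality.

The expression for $f_i$ is symmetric in $i$ and $t$. The average over $t$ of $\sum_iP_{ii}f_i$ is therefore $a\operatorname{tr}P\le aK$, so this sum exceeds $4aK$ for at most a quarter of the indices $t$. Next, let $m\ge J/8$ be the number of integers in $(J/4,J/2]$. The sum of $\phi_j(t)^2$ over these integers has average $m$ and is at most $2m$. It is therefore at least $m/2$ for at least a third of the indices $t$. We can thus choose $t$ with
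\[
 \sum_iP_{ii}f_i\le4aK,\qquad \sum_{J/4<j\le J/2}\phi_j(t)^2\ge J/16.
\]
The second property gives $Q\ge ca^2J^{2\beta+2}$. Since $\norm{(j^{2\beta+1}b_j)}_2\le J^{\beta+1/2}\sqrt Q$, it also gives $\varrho\ge ca\sqrt J$. By the first property and the identity $nH(U)/U=KU$, the exponent in Theorem~\ref{thm:shift} is at most $CaKU$. Apply that theorem to each of the $B$ replicates in turn, conditionally on the others.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $J_n<K_n$, then $J_n^{\alpha+3/2}=BKU$. Apply Lemma~\ref{lem:bump} with $\beta=\alpha$ and $J=\lceil C_1J_n\rceil$. We obtain $Q\ge cJ$ and $\Delta\le CC_1^{-\alpha-3/2}J$, so that $\lambda_+^2\Delta\le Q/8$ for a large constant $C_1$. Theorem~\ref{thm:exclusion}, with $\theta_0=b$, proves \eqref{eq:lower}. It also shows that the posterior mean lies outside the half-space containing the ball.

Part (ii) follows from (i) unless $J_n=K_n$, in which case it is the classical minimax bound. Indeed, (E2) gives $|q'|\le Cq$ and hence $\E(\log q)'(\eps_1)=0$. By Taylor's theorem, the Kullback--Leibler divergence between the data laws at $\theta$ and $\theta'$ is at most $Cn\norm{\theta-\theta'}_2^2$. For small $c_2$, the cube $\{0,c_2n^{-1/2}\}^{K_n}$ lies in $\Theta_\alpha(R)$. It contains $2^{K_n/8}$ points at mutual distance at least $c\epsilon_n$, with divergences at most $Cc_2^2K_n$. Fano's method \citep[Lemma~2.9 and Theorem~2.5]{Tsybakov2009} shows that any estimator has error greater than $c\epsilon_n$ with probability at least $c$ at one of these points. This applies to a posterior draw, because independent randomization does not change the divergences.
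\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the rate $\epsilon_n$ is attainable exactly when $J_n\asymp K_n$, that is, when $BKU\gtrsim K_n^{\alpha+3/2}\asymp K_n\sqrt n$. Substitute $U=(n/K)^{(2k+1)/(4k)}$ or $U\asymp\sqrt{(n/K)\log n}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Write $J=K_n$ and $y_\theta=\Phi(\theta-\theta_0)$, and let $p_\theta$ be the data density. On $\mathcal B_J$ we have $\norm{y_\theta}_2^2\le CJ$. Let $\bar y$ be the prior mean of $y_\theta$ given $\mathcal B_J$. Jensen's inequality and (E2) give
\[
 \log\int\frac{p_\theta}{p_{\theta_0}}(X)\,\Pi(\mathrm d\theta)\ge-CJ-\sum_i\bar y_i(\log q)'(\eps_i).
\]
The sum is centered with variance at most $CJ$. The integral is therefore at least $e^{-C_1J}$ with probability tending to one.

Let $\psi(x)=\arctan x-\E\arctan\eps_1$, applied coordinatewise, and put $V=S_J\psi(X-\Phi\theta_0)$. By Lemma~\ref{lem:energy}, the event $\mathcal A=\{\norm V_2\le C\epsilon_n\}$ has probability tending to one under $\theta_0$. Choose a sieve $\mathcal G_J(C)$ whose complement has mass at most $e^{-(C_1+1)J}$. Let $\theta$ be in this sieve, with $\bm\theta_J-\bm\theta_{0,J}=\zeta v$ for a unit vector $v$ and $\zeta\ge M\epsilon_n$.

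The function $m(t)=\E\psi(\eps_1+t)$ is increasing and $1$-Lipschitz, vanishes at zero, and has derivative at least $c$ on $[-1,1]$. Also $\norm{y_\theta-\zeta\Phi v}_2\le C\sqrt n\,\epsilon_n$ and $M\epsilon_n\norm{\Phi v}_\infty\le M\epsilon_n\sqrt{2J}\le1$. Hence
\[
 \E_\theta\langle v,V\rangle\ge\frac1n\sum_i(\Phi v)_i\,m\{M\epsilon_n(\Phi v)_i\}-C\epsilon_n\ge(cM-C)\epsilon_n.
\]
Since $\psi$ is bounded, Hoeffding's inequality gives $\Prob_\theta(\mathcal A)\le e^{-(C_1+1)J}$ for large $M$. By Fubini's theorem, for a large constant $M'$,
\[
 \E_{\theta_0}\mathbf 1_{\mathcal A}\int_{\norm{\theta-\theta_0}_2>M'\epsilon_n}\frac{p_\theta}{p_{\theta_0}}(X)\,\Pi(\mathrm d\theta)\le2e^{-(C_1+1)J}.
\]
Dividing by the lower bound $e^{-C_1J}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
In the construction of Lemma~\ref{lem:bump}, take $t=1$ and $a=(c_0/\sqrt2)J^{-\alpha-1/2}$. For $j\le J\le n/2$ we have $1\le\phi_j(1)\le\sqrt2$, and $\sum_iP_{ii}f_i\le C_PaK$. The bounds on $Q$, $\varrho$ and $\Delta$ follow as before. Since $0\le b_j\le\theta_{0j}$, we have $\langle\theta_0,b\rangle_\alpha\ge Q$. Conclude as in Theorem~\ref{thm:lower}(i).
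\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hyper}]
Put $\kappa=\alpha+3/2+2\beta_+$, $\eta=(BU/\sqrt n)^{1/\kappa}$ and $J=\lceil C_1\eta K\rceil$. Since $K^{-1/4}\le\eta\to0$, we have $J\to\infty$ and $J\le K$. Take $\theta_0=b$ from Lemma~\ref{lem:bump} and put $\varrho_0=c_1J^{-\alpha}$. It suffices to bound the posterior mass of $\{\norm{\theta-\theta_0}_2\le\varrho_0\}$ for each fixed $(\lambda,\beta)$. Write $\sigma_j=\lambda j^{-\beta-1/2}$.

Suppose first that $K\sigma_{2K}^2\ge4\varrho_0^2$. The function $L$ depends on $\theta=(\sigma_jG_j)$ only through the $K$ linear functionals $S\Phi\theta$. There is thus a $K$-dimensional subspace of $\R^{2K}$ along which, under the posterior, $(G_j)$ is standard Gaussian and independent of its orthogonal component. Given that component, the constraint $\norm{\theta-\theta_0}_2\le\varrho_0$ confines this Gaussian vector to a ball of radius $\varrho_0/\sigma_{2K}\le\sqrt K/2$. By Anderson's inequality, its probability is at most $\Prob(\chi_K^2\le K/4)\le e^{-cK}$.

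Otherwise $\lambda^2\le CJ^{-2\alpha}K^{2\beta}$, and Lemma~\ref{lem:bump} gives
\[
 \frac{Q}{\lambda^2\Delta}\ge\frac{cJ^{\alpha+3/2}(J/K)^{2\beta_+}}{BKU}
 \ge c\Bigl(\frac JK\Bigr)^{\kappa}\frac{\sqrt n}{BU}\ge cC_1^\kappa\ge8
\]
for large $C_1$. Theorem~\ref{thm:exclusion} bounds the mass by $e^{-\Delta}$, and $\Delta\ge c\sqrt{nK}\,K^{-\alpha-1/2}\ge c\sqrt{K_n}$.
\end{proof}

\section{Proofs for cosine summaries}
\label{app:cos}

In this appendix $K=K_n$. The following lemma shows that errors whose summary is concentrated at low frequencies must be numerous or costly.

\begin{lemma}[Cost of a smooth summary]
\label{lem:uncertainty}
Let $J\le K/2$, $u\in\R^n$ and $v=S_Ku$. Suppose that $\zeta=\norm{\bm v_J}_2>0$ and $\norm{\bm v_{>J}}_2\le\zeta/2$. Then $u$ has at least $cK/J$ nonzero entries and, for $0<\gamma\le1$,
\[
 \sum_i|u_i|^\gamma\ge c\,\frac KJ\Bigl(\frac{n\zeta\sqrt J}K\Bigr)^\gamma.
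\]
\end{lemma}

\begin{proof}
Let $u$ have $s$ nonzero entries, and put $p(m)=n^{-1}\sum_iu_i\cos(mx_i)$ for $m\in\mathbb Z$. Then $\sum_{|m|<J}p(m)^2=\zeta^2$ and $\sum_{|m|<K}p(m)^2=\norm v_2^2\le5\zeta^2/4$. The sequence $p$ lies in a shift-invariant space $\mathcal V$ of dimension at most $2s$, spanned by the corresponding sines and cosines. Let $m_0=\lfloor K/2\rfloor$, and take an orthonormal basis of the restriction of $\mathcal V$ to $\{0,\ldots,m_0-1\}$. The sum of squares of the basis elements has average at most $2s/m_0$ on this window. There is thus a point $t_*$ of the window such that
\[
 f(t_*)^2\le\frac{2s}{m_0}\sum_{t=0}^{m_0-1}f(t)^2\qquad\text{for all }f\in\mathcal V.
\]
Applied to shifts of $p$, this gives $p(m)^2\le(2s/m_0)\norm v_2^2$ for $|m|<J$. Summing over $m$ yields $s\ge m_0/(5J)$.

For the second claim, let $\omega$ be smooth and even, with $0\le\omega\le1$, $\omega=1$ on $[-1/2,1/2]$, and support in $[-1,1]$. Let $\varphi_1=1$ and $\varphi_j(x)=\sqrt2\cos\{(j-1)x\}$, which are orthonormal for the uniform law $\mu$ on $[0,\pi]$. With $\mathcal D(x)=\sum_{m\in\mathbb Z}\omega(m/K)\cos mx$, define
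\[
 f(x)=\sum_{j\le K}\omega\Bigl(\frac{j-1}K\Bigr)v_j\varphi_j(x)
 =\frac1{2n}\sum_iu_i\{\mathcal D(x-x_i)+\mathcal D(x+x_i)\}.
\]
Poisson summation gives $\mathcal D(x)=K\sum_{t\in\mathbb Z}\widehat\omega\{K(x+2\pi t)\}$, where $\widehat\omega$ decays faster than any power. By subadditivity of $|\cdot|^\gamma$, we obtain $\int_{-\pi}^\pi|\mathcal D|^\gamma\le CK^{\gamma-1}$ and
\begin{equation}
 \int|f|^\gamma\,\mathrm d\mu\le Cn^{-\gamma}K^{\gamma-1}\sum_i|u_i|^\gamma.
 \label{eq:pp}
\end{equation}
The function $f_0=\sum_{j\le J}v_j\varphi_j$ has $L^2(\mu)$ norm $\zeta$, is bounded by $\eta=\sqrt{2J}\zeta$, and is within $\zeta/2$ of $f$ in $L^2(\mu)$. Since $\min\{|\cdot|,\eta\}$ is $1$-Lipschitz, $\min\{|f|,\eta\}$ has norm at least $\zeta/2$. Consequently
\[
 \int|f|^\gamma\,\mathrm d\mu\ge\eta^{\gamma-2}\int\min\{|f|,\eta\}^2\,\mathrm d\mu\ge\frac{\eta^\gamma}{8J}.
\]
Compare this with \eqref{eq:pp}.
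\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cos}(i)]
Put $J=K$ if $\gamma\ge2/(2\alpha+1)$. Otherwise put $J=\lfloor\delta\widetilde J_n\rfloor=o(K)$, with $\delta\le1$ chosen below. Let $r=J^{-\alpha}\asymp\widetilde r_n$. By Lemma~\ref{lem:energy}, we may assume that the observed errors satisfy $\norm{S_K\eps}_2\le C\sqrt{K/n}\le Cr$. The synthetic errors satisfy the same bound with probability at least $1/2$. For large $A$, Lemma~\ref{lem:prior} then gives $D_n(X)\ge e^{-C_0J}/2$.

Split the synthetic errors as $u+\bar e$ at level $T_n$. We claim that, outside an event of probability $e^{-(C_0+1)J}$,
\begin{equation}
 \theta\in\mathcal G_J(C),\qquad \norm{S_K\bar e}_2\le C\sqrt{K/n},\qquad
 \begin{cases}
 \sum_i|u_i|^\gamma\le C_1J,&\gamma>0,\\
 \#\{i:u_i\ne0\}\le C_1J/\log n,&\gamma=0,
 \end{cases}
 \label{eq:cosgood}
\end{equation}
where $C_1$ does not depend on $\delta$ or $A$. The first property follows from Lemma~\ref{lem:prior}. For the second, use Lemma~\ref{lem:trunc} over a net of size $5^K$, with $z$ a large multiple of $K$, and note that $K^{3/2}T_n/n=\sqrt{K/n}$. If $\gamma>0$, the third follows from Markov's inequality, because for small $c$,
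\[
 \E\exp\Bigl(c\sum_i|u_i|^\gamma\Bigr)\le\bigl[1+\E\exp(c|\eps_1|^\gamma)\mathbf 1\{|\eps_1|>T_n\}\bigr]^n\le2.
\]
If $\gamma=0$, it follows because $u$ has at least $s$ nonzero entries with probability at most $\{n\Prob(|\eps_1|>T_n)\}^s\le n^{-cs}$.

Suppose that a draw is accepted and satisfies \eqref{eq:cosgood}, and put $v=S_Ku$. Then $\norm{\bm\theta_K-\bm\theta_{0,K}+v}_2\le Cr$. We show that $\norm v_2\le Cr$.

If $\gamma\ge2/(2\alpha+1)$, then $\norm u_1\le(C_1K)^{1/\gamma}\le CK^{\alpha+1/2}$, and \eqref{eq:SJ} gives $\norm v_2\le CK^{\alpha+1}/n\le Cr$. Otherwise, the tail bounds on $\theta$ and $\theta_0$ give $\norm{\bm v_{>J}}_2\le C_2r$. There is nothing to prove unless $\zeta=\norm{\bm v_J}_2\ge2C_2r$, in which case Lemma~\ref{lem:uncertainty} applies. For $\gamma=0$ it gives $cK/J\le C_1J/\log n$, which is impossible when $\delta$ is small. For $\gamma>0$, the definition of $\widetilde J_n$ gives
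\begin{equation}
 K(n/K)^\gamma\asymp\widetilde J_n^{\,2+\gamma(\alpha-1/2)},
 \label{eq:cosbalance}
\end{equation}
so the lemma yields $cJ(\zeta/r)^\gamma\le C_1J$ and hence $\zeta\le Cr$.

In each case $\norm{\theta-\theta_0}_2\le Cr$. The posterior mass outside this ball is therefore at most $2e^{-J}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cos}(ii)]
Let $J=\lceil C_1\widetilde J_n\rceil=o(K)$, $m=\lfloor K/J\rfloor$ and $d=\lfloor n/K\rfloor$. Fix an integer $p>2\alpha+2$. Let $(\pi_t)$ be the law of a sum of $p$ independent uniform variables on $\{0,\ldots,m-1\}$. It has at most $pm$ atoms, each of mass at most $1/m$. For $a=a_0J^{-\alpha-1/2}$, define $u\in\R^n$ by $u_{1+td}=na\pi_t$, with all other entries zero. This is possible because $pmd\le pn/J<n$. Let $b=S_Ku$, extended by zeros.

For $2\le j\le K$, put $\xi_j=\pi(j-1)d/n\in(0,\pi]$. Since $md\ge n/(4J)$,
\[
 |b_j|\le\sqrt2\,a\Bigl|\frac{\sin(m\xi_j/2)}{m\sin(\xi_j/2)}\Bigr|^p\le Ca\min\{1,J/j\}^p,
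\]
and $b_1=a$. On the support of $u$ we have $x_i\le\pi(p+1)/J$, so $b_j\ge a/2$ for $j\le J/(3p+3)$. It follows that $\sum_jj^{2\alpha}b_j^2\le Ca_0^2$, and we fix $a_0$ so that $b\in\Theta_\alpha(R)$. With $\beta=\alpha$ in \eqref{eq:Q}, the same bounds give
\[
 Q\ge ca^2J^{2\alpha+2}\ge cJ,\qquad
 \norm{(j^{2\alpha+1}b_j)}_2\le CaJ^{2\alpha+3/2},\qquad
 \varrho\ge cJ^{-\alpha}.
\]

Because $S_K\Phi b=S_Ku$, adding $b$ to the parameter has the same effect on the summary as adding $u$ to the errors. By \eqref{eq:jump}, $L(\theta+b;x)\le e^\Delta L(\theta;x)$ with $\Delta=CpmH(3+na/m)$. If $\gamma>0$, then \eqref{eq:cosbalance} gives
\[
 \Delta\le C\frac KJ\Bigl(\frac nKJ^{1/2-\alpha}\Bigr)^\gamma\le CJ(\widetilde J_n/J)^{2+\gamma(\alpha-1/2)}\le CJ/C_1^2.
\]
If $\gamma=0$, then $\Delta\le C(K/J)\log n\le CJ/C_1^2$. For large $C_1$, Theorem~\ref{thm:exclusion} applies with $\theta_0=b$ and proves the claim.

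Finally, if $Z$ is the average of $B\le n^{C_B}$ datasets, add $Bu$ to the errors of the first one. For $\gamma=0$ the cost is $Cpm\log(3+Bna/m)\le C(K/J)\log n$, and the argument is unchanged.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Beaumont et~al.(2002)]{Beaumont2002}
Beaumont, M.~A., Zhang, W. and Balding, D.~J. (2002). Approximate Bayesian computation in population genetics. \emph{Genetics} 162, 2025--2035.

\bibitem[Borwein and Erd\'elyi(2006)]{Borwein2006}
Borwein, P. and Erd\'elyi, T. (2006). Nikolskii-type inequalities for shift invariant function spaces. \emph{Proc. Amer. Math. Soc.} 134, 3243--3246.

\bibitem[Cand\`es and Tao(2005)]{Candes2005}
Cand\`es, E.~J. and Tao, T. (2005). Decoding by linear programming. \emph{IEEE Trans. Inform. Theory} 51, 4203--4215.

\bibitem[Cand\`es and Tao(2007)]{Candes2007}
Cand\`es, E.~J. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.} 35, 2313--2351.

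\bibitem[Castillo(2008)]{Castillo2008}
Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. \emph{Electron. J. Stat.} 2, 1281--1299.

\bibitem[Davidson and Szarek(2001)]{Davidson2001}
Davidson, K.~R. and Szarek, S.~J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces, Vol.~I}, 317--366. North-Holland.

\bibitem[Dawid(1973)]{Dawid1973}
Dawid, A.~P. (1973). Posterior expectations for large observations. \emph{Biometrika} 60, 664--667.

\bibitem[Fearnhead and Prangle(2012)]{Fearnhead2012}
Fearnhead, P. and Prangle, D. (2012). Constructing summary statistics for approximate Bayesian computation: semi-automatic approximate Bayesian computation. \emph{J. R. Stat. Soc. B} 74, 419--474.

\bibitem[Frazier et~al.(2018)]{Frazier2018}
Frazier, D.~T., Martin, G.~M., Robert, C.~P. and Rousseau, J. (2018). Asymptotic properties of approximate Bayesian computation. \emph{Biometrika} 105, 593--607.

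\bibitem[Giordano et~al.(2022)]{Giordano2022}
Giordano, M., Ray, K. and Schmidt-Hieber, J. (2022). On the inability of Gaussian process regression to optimally learn compositional functions. arXiv:2205.07764.

\bibitem[Li and Fearnhead(2018)]{Li2018}
Li, W. and Fearnhead, P. (2018). On the asymptotic efficiency of approximate Bayesian computation estimators. \emph{Biometrika} 105, 285--299.

\bibitem[Nagaev(1979)]{Nagaev1979}
Nagaev, S.~V. (1979). Large deviations of sums of independent random variables. \emph{Ann. Probab.} 7, 745--789.

\bibitem[Nguyen(2026)]{Nguyen2026}
Nguyen, H.~D. (2026). On the minimax-rate optimality of approximate Bayesian computation in nonparametric problems. arXiv:2608.15648.

\bibitem[O'Hagan(1979)]{OHagan1979}
O'Hagan, A. (1979). On outlier rejection phenomena in Bayes inference. \emph{J. R. Stat. Soc. B} 41, 358--367.

\bibitem[Picchini and Anderson(2017)]{Picchini2017}
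Picchini, U. and Anderson, R. (2017). Approximate maximum likelihood estimation using data-cloning ABC. \emph{Comput. Statist. Data Anal.} 105, 166--183.

\bibitem[Pisier(1981)]{Pisier1981}
Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, Exp.~5. \'Ecole Polytechnique.

\bibitem[Price et~al.(2018)]{Price2018}
Price, L.~F., Drovandi, C.~C., Lee, A. and Nott, D.~J. (2018). Bayesian synthetic likelihood. \emph{J. Comput. Graph. Statist.} 27, 1--11.

\bibitem[Rayner and MacGillivray(2002)]{Rayner2002}
Rayner, G.~D. and MacGillivray, H.~L. (2002). Numerical maximum likelihood estimation for the $g$-and-$k$ and generalized $g$-and-$h$ distributions. \emph{Stat. Comput.} 12, 57--75.

\bibitem[Tavar\'e et~al.(1997)]{Tavare1997}
Tavar\'e, S., Balding, D.~J., Griffiths, R.~C. and Donnelly, P. (1997). Inferring coalescence times from DNA sequence data. \emph{Genetics} 145, 505--518.

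\bibitem[Tsybakov(2009)]{Tsybakov2009}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\end{thebibliography}

\end{document}
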